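# Estimating spot volatility under heavy-tailed microstructure noise with a stochastic scale: minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microstructure noise is often modelled as a stochastic scale, which may co-move with the price, times a centred stationary sequence. For a Gaussian sequence, spot volatility can be estimated at nearly the rate $n^{-1/8}$, even under infinite variation jumps. We determine how heavy the tails may become. Let the sequence be finitely dependent, with unknown law and bounded $p$th moment, $p>1$. Let the scale be bounded above and away from zero, and let the scale, the volatility and the jump coefficients be $1/2$-Hölder in mean square.

With finitely many stable-like jump components, whose indices stay away from 2, the minimax rate is $n^{-\min\{1/8,\,(p-1)/(7p-6)\}}$. If price and scale form an Itô semimartingale with bounded characteristics and jump activity below $3/2$, the second exponent becomes $(p-1)/(5p-4)$, up to a logarithmic factor at $p=4/3$. If instead the noise law is uniformly non-degenerate, it becomes $(p-1)/p$. The critical moments for the rate $n^{-1/8}$ are thus $2$, $4/3$ and $8/7$. A dependence range $d_n\le n^{1-\epsilon}$ replaces $n$ by $n/(d_n+1)$.

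## 1. Introduction

Intraday prices allow the volatility of an asset to be measured at a single instant. Two features of the data limit the accuracy: prices jump, and they are recorded with error. A common description of the observations is
$$
Y_{t_i}=X_{t_i}+w_{t_i}\chi_i,\qquad t_i=i/n,\quad i=0,\dots,n. \tag{1}
$$
Here $X$ is the latent log-price, $\chi$ is a centred stationary sequence, and $w$ is a stochastic scale that may depend on $X$ (Jacod, Li and Zheng, 2017). The target is the squared Brownian coefficient $\sigma_\tau^2$ of $X$ at a given time $\tau$.

Much is known about jumps. Without structure, very active jumps slow down every estimator (Jacod and Reiß, 2014). Stable-like jumps can be removed with the empirical characteristic function (Jacod and Todorov, 2014, 2018). In the absence of noise, Boniece, Figueroa-López and Zhou (2025) obtain rate-optimal limit theorems for spot volatility at jump indices below $20/11$.

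Under light-tailed noise, the benchmark rate for a $1/2$-Hölder volatility is $n^{-1/8}$; see Munk and Schmidt-Hieber (2010) for lower bounds. Figueroa-López and Wu (2024) attain it for jump activity below $3/2$ and noise with moments of all orders. Li and Linton (2021) treat dependent and endogenous noise. Liu and Liu (2022) nearly attain the benchmark in model (1), for symmetric stable-like jumps of any index below 2 and dependent Gaussian $\chi$. Their Remark 1 indicates that four moments suffice for independent noise, and that moments of all orders with mixing conditions suffice for dependent noise. They also weaken the usual semimartingale condition on $w$ to a bound on its mean square increments.

Less is known about heavy tails. Mykland and Zhang (2016) replace local averages by M-estimators. For integrated volatility, Fan and Kim (2018) work with four moments. Shin, Kim and Fan (2023) allow any number of moments above two, with noise independent of the price, and prove a lower bound within a class of pre-averaging estimators.

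Robust averaging alone does not settle model (1). A local median estimates $X_t+w_t\operatorname{med}(\chi_0)$, and this process generally has a different volatility from $X$. Li and Mykland (2007) describe a related change of target under nonlinear contamination. Only the condition $E\chi_0=0$ identifies the price, and that condition involves the far tails.

This study finds the minimax rate in (1) when $\chi$ has $p>1$ moments. To our knowledge, these are the first such results for spot volatility that allow infinite noise variance. The scale is bounded above and away from zero throughout.

First, under mean square regularity of $w$, as in Liu and Liu (2022), two moments are necessary and sufficient for the uniform rate $n^{-1/8}$. For $p<2$ the exact exponent is $(p-1)/(7p-6)$.

Second, their weakening of the semimartingale condition has a statistical price. If $(X,w)$ is an Itô semimartingale with bounded characteristics and jump activity below $3/2$, the critical moment drops to $4/3$.

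Third, if the noise law stays away from point masses, the critical moment is $8/7$. In particular, $8/7$ moments suffice for every fixed non-constant noise law.

The first and third results allow finitely many asymmetric stable-like jump components, with indices up to any given $\bar\beta<2$. We also obtain the exact effect of a growing dependence range. All lower bounds hold for arbitrary estimators.

Section 2 states the assumptions and Section 3 constructs the estimators. Section 4 gives the theorems and Section 5 concludes. Proofs are in the Appendix.

## 2. Model setup

Fix $\tau\in(0,1)$, an integer $K\ge0$, and numbers $\bar\beta\in(1,2)$, $r\in[1,3/2)$, $p>1$ and $A\ge2$. These constants and the dependence range $d_n$ are known. Everything else is unknown and may vary with $n$.

### 2.1. Latent log-price process

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},P)$, let
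$$
X_t=X_0+\int_0^t\sigma_s\,dB_s+\sum_{k=1}^K\int_0^t\gamma^{(k)}_{s-}\,dL^{(k)}_s+D_t .
$$

**Assumption 1.** The process $(B,L^{(1)},\dots,L^{(K)})$ is an $(\mathcal F_t)$-Lévy process with independent components, and $B$ is a standard Brownian motion. Each $L_1^{(k)}$ is centred with variance at most $A$. For some $a_k\ge0$ and $\beta_k\in[1,\bar\beta]$,
$$
\Big|\log\big|Ee^{\mathrm iuL^{(k)}_1}\big|+a_k|u|^{\beta_k}\Big|\le A(1+|u|^{3/2}),\qquad u\in\mathbb R. \tag{2}
$$
The processes $\sigma,\gamma^{(k)},D$ are adapted and càdlàg, with $|X_0|\le A$ and $D_0=0$. For $f=\sigma,\gamma^{(k)}$,
$$
|f_t|\le A,\qquad E(f_t-f_s)^2\le A|t-s|,\qquad E|D_t-D_s|+E(D_t-D_s)^2\le A|t-s|.
$$

The process $D$ collects the drift and the finite variation jumps. Assumption 1 covers the price model of Liu and Liu (2022) in its localized form, with bounded coefficients and jumps. Indeed, each of their one-sided drivers has a tail function $\bar F$ that differs from $x^{-\beta_k}$ by a function integrable on $(0,1]$. After the jumps larger than one are moved into $D$,
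$$
-\log\big|Ee^{\mathrm iuL_1}\big|=u\int_0^1\sin(ux)\big(\bar F(x)-\bar F(1)\big)dx=a_k|u|^{\beta_k}+O(1+|u|).
$$

### 2.2. Market microstructure noise

**Assumption 2.** The process $w$ is adapted and càdlàg, with
$$
1/A\le w_t\le A,\qquad E(w_t-w_s)^2\le A|t-s|.
$$
The sequence $(\chi_i)_{i\in\mathbb Z}$ is strictly stationary and independent of $\mathcal F_1$. The families $(\chi_j)_{j\le i}$ and $(\chi_j)_{j>i+d_n}$ are independent, and
$$
E\chi_0=0,\qquad E|\chi_0|^p\le A .
$$

The dependence between $w$ and $X$ is unrestricted. We consider two alternative ways of strengthening the model.

**Assumption 3.** The pair $V=(X,w)$ is an Itô semimartingale with jumps bounded by $A$. Its drift $\alpha_t$ (with all jumps compensated), diffusion matrix $c_t$ and jump compensator $\nu_t(dz)\,dt$ satisfy
$$
|\alpha_t|+\|c_t\|+\int|z|^r\nu_t(dz)\le A .
$$

**Assumption 4.** $\sup_xP(|\chi_0-x|\le1/A)\le1-1/A$.

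Every non-constant law satisfies Assumption 4 for large $A$. This includes discrete laws such as a bid–ask bounce.

Let $\mathcal P_1$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal P_2$ be the subclass satisfying Assumption 3, and $\mathcal P_3$ the subclass satisfying Assumption 4. Define
$$
\Delta=\frac{d_n+1}{n},\qquad
\varrho_1=\frac18\wedge\frac{p-1}{7p-6},\qquad
\varrho_2=\frac18\wedge\frac{p-1}{5p-4},\qquad
\varrho_3=\frac18\wedge\frac{p-1}{p}.
$$
Put $R_\iota=\Delta^{\varrho_\iota}$ for $\iota=1,2,3$, except that $R_2=\Delta^{1/8}\sqrt{\log(1/\Delta)}$ when $p=4/3$.

**Remark 1.** Liu and Liu (2022) allow $w$ to vanish, which we do not. They also bound the sum of the noise autocorrelations. We impose no such condition, since autocorrelations need not exist for $p<2$. Our statements about growing $d_n$ refer to Assumption 2.

## 3. Spot volatility estimators

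The classes shrink as $p$ increases. In this section and in the proofs of the upper bounds we therefore replace $p$ by $p\wedge2$.

### 3.1. Pre-averaging

Let $s_0$ be the first observation time not before $\tau$, and put $s_i=s_0+i\Delta$. We use only
$$
Y_i'=Y_{s_i}=X_{s_i}+w_{s_i}\chi_i',
$$
where the $\chi_i'$ are i.i.d. For a sequence $y$ and a block length $b$, put
$$
\delta=b\Delta,\qquad \bar y_j=\frac1b\sum_{i=(j-1)b+1}^{jb}y_i .
$$
Differences of these means are pre-averaged increments in the sense of Jacod et al. (2009). We form two statistics from them.

*The characteristic function statistic.* With $m=\lceil\delta^{-1/2}\rceil$ and $q=1,2$, let
$$
g_{j,q}(y)=\frac{\bar y_{3j+1+q}-\bar y_{3j+1}}{\sqrt\delta},\qquad
\widehat\varphi_q(u)=\frac1m\sum_{j=0}^{m-1}e^{\mathrm iug_{j,q}(y)},\qquad
\widehat c(u)=\frac2{u^2}\log\frac{|\widehat\varphi_1(u)|\vee\frac12}{|\widehat\varphi_2(u)|\vee\frac12}.
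$$
The ratio cancels the noise without a Gaussian approximation. It combines the two-scale idea of Zhang, Mykland and Aït-Sahalia (2005) with the approach of Jacod and Todorov (2014).

Fix a sufficiently small $u_0>0$, depending only on $A$ and $K$. Consider the criterion
$$
\max_{0\le l\le2K}\Big|\widehat c(2^{-l}u_0)-c-\sum_{k=1}^Kx_kz_k^l\Big|,\qquad c,x_k\in\mathbb R,\quad z_k\in[2^{2-\bar\beta},2]. \tag{3}
$$
In a fixed enumeration of the rational points $(c,x,z)$, take the first at which (3) is within $\delta$ of its infimum. Denote its coordinate $c$ by $\mathsf C_b(y)$.

*The quadratic statistic.* Given $v\ge1$ and a bandwidth $h$, take $b=\lceil\sqrt{v/\Delta}\,\rceil$ and $\theta=\delta^{(1+2r)/8}$. Let $\widetilde g_j$ be $\bar y_{j+1}-\bar y_j$ clipped to $[-\theta,\theta]$, and set
$$
\mathsf Q_v(y)=\frac1h\sum_{j=1}^{\lceil h/\delta\rceil}\big(\widetilde g_j^{\,2}+2\widetilde g_j\widetilde g_{j+1}\big).
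$$
This is the autocovariance correction of Zhou (1996), applied to block means.

### 3.2. Three estimators

Fix an odd $C^2$ function $\psi$ with $\psi(y)=y$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. Write $\psi_M(y)=M\psi(y/M)$.

**1. One clipping level.** Set
$$
\widehat\sigma_1^2=\mathsf C_b\big(\psi_M(Y')\big),\qquad M=\Delta^{-1/(7p-6)},\qquad b=\big\lceil\sqrt{M^{2-p}/\Delta}\,\big\rceil .
$$
Clipping leaves a noise variance of order $M^{2-p}$. It also mixes the scale into the price, with a coefficient of order $M^{1-p}$. The level $M$ balances the two effects.

**2. Many clipping levels.** Put $h=R_2^2$, $M_l=2^l$, $\mu_l=M_l^{1-p}$ and $v_l=M_l^p$. Let $l_*$ be the largest $l$ with $v_l\Delta\le h^2$. Define
$$
f_l^\pm=\psi_{M_l}+\psi_{M_{l-1}}\pm\mu_l^{-1}\big(\psi_{M_l}-\psi_{M_{l-1}}\big),
$$
$$
\widehat\sigma_2^2=\mathsf Q_1\big(\psi_1(Y')\big)+\sum_{l=1}^{l_*}\frac{\mu_l}{4}\Big(\mathsf Q_{v_l}\big(f_l^+(Y')\big)-\mathsf Q_{v_l}\big(f_l^-(Y')\big)\Big).
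$$
Each summand estimates the change in volatility caused by doubling the clipping level. Rarer observations are averaged over longer blocks. The telescoping is in the spirit of multilevel Monte Carlo (Giles, 2008).

**3. Order statistics.** Split $Y_1',Y_2',\dots$ into $N\asymp1/\Delta$ consecutive groups of four, using the data up to time 1. In group $j$, let $T_j$ be the second smallest value, $T_j+S_j$ the third smallest, and $O_j$ the mean. Set
$$
\widehat\kappa=\frac{\sum_{j\le N}(T_j-O_j)}{\sum_{j\le N}S_j},\qquad
\widehat\sigma_3^2=\mathsf C_b(T-\widehat\kappa S),\qquad b=\lceil\Delta^{-1/2}\rceil .
$$
Here $\widehat\kappa=0$ if its denominator vanishes, and $\mathsf C_b$ is formed with spacing $4\Delta$ in place of $\Delta$.

The middle order statistics have finite variance. Their bias relative to $X$ is proportional to $w$, so one constant estimated from the long sample corrects it. This estimator does not use $p$.

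## 4. Asymptotic properties

**Theorem 1.** *Let $d_n\le n^{1-\epsilon}$ for some $\epsilon>0$, and let $A$ exceed a constant depending only on $p$. For each $\iota\in\{1,2,3\}$ there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\sigma^2}\ \sup_{P\in\mathcal P_\iota}P\big(|\widehat\sigma^2-\sigma_\tau^2|\ge c\,\Delta^{\varrho_\iota}\big)\ge\frac14 .
$$
*The infimum is over all estimators based on $Y_{t_0},\dots,Y_{t_n}$. The bound remains true if $X$ and $w$ are required to be continuous.*

**Theorem 2.** *If $\Delta\to0$, then for each $\iota\in\{1,2,3\}$,*
$$
\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\iota}P\big(|\widehat\sigma_\iota^2-\sigma_\tau^2|>CR_\iota\big)=0 .
$$

The bounds agree up to constants, except for the factor $\sqrt{\log(1/\Delta)}$ in $\mathcal P_2$ at $p=4/3$. Table 1 compares the exponents.

*Table 1. Minimax exponents.*

| Class | $p=11/10$ | $p=8/7$ | $p=4/3$ | $p=3/2$ | $p\ge2$ |
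|---|---|---|---|---|---|
| $\mathcal P_1$: mean square regular scale | 1/17 | 1/14 | 1/10 | 1/9 | 1/8 |
| $\mathcal P_2$: semimartingale scale, activity below 3/2 | 1/15 | 1/12 | 1/8 | 1/8 | 1/8 |
| $\mathcal P_3$: non-degenerate noise | 1/11 | 1/8 | 1/8 | 1/8 | 1/8 |

The examples behind Theorem 1 explain the three rows. In the first two, $\chi_i$ equals a small constant $-\mu$, except for rare positive outliers that restore mean zero. The ordinary observations reveal $X-\mu w$ exactly, and only the outliers show $w$ separately.

In $\mathcal P_1$, a rapidly mean-reverting scale absorbs a change of volatility and reverts before the outliers can detect it. In $\mathcal P_2$, the bounded drift rules this out, but a short change in the covariation of $X$ and $w$ can still be hidden. In $\mathcal P_3$, the ordinary observations reveal $w$. What remains is the ambiguity between $X$ and $X+\mu w$ caused by outliers too rare to appear in the sample.

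**Remark 2.** The least favourable noise laws depend on $n$. For one fixed non-constant law, the upper bound for $\mathcal P_3$ applies. The lower bound for $\mathcal P_3$ uses only marginal laws within total variation distance $\Delta$ of $\mathcal N(0,1)$.

**Remark 3.** The slower rates require both skewness and a moving scale. On the subclass of $\mathcal P_1$ with symmetric $\chi_0$, the statistic $\mathsf C_b(T+S/2)$ has rate $\Delta^{1/8}$ for every $p>1$. So does $\mathsf C_b(T)$ on the subclass with $w$ constant in time.

**Remark 4.** Reaching $8/7$ requires data outside the usual kernel window. Let $p\le2$, and suppose an estimator uses only a fixed interval of length $h_n$, where $\Delta/h_n\to0$. Its worst-case error over $\mathcal P_3$ is then at least of order $(\Delta/h_n)^{1-1/p}$. With the customary bandwidth $h_n\asymp\Delta^{1/4}$, it cannot attain $\Delta^{1/8}$ unless $p\ge6/5$.

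## 5. Conclusion and future work

For finitely dependent noise with a stochastic scale bounded away from zero, the rate $n^{-1/8}$ extends well beyond the Gaussian case. The critical moment is $2$, $4/3$ or $8/7$, depending on what is assumed about the scale and the noise law.

Three questions remain. First, we do not know whether the logarithm at $p=4/3$ is necessary. Second, if Assumption 3 is imposed only with $r\ge3/2$, our results place the exponent between $\varrho_1$ and $\varrho_2$ without determining it. Third, we have established rates only. Limit distributions, data-driven tuning and finite sample performance need separate study.

## Appendix

### A.1. Preliminary definitions

Constants $C$ are uniform in $n$ and in the model, and $n$ is large. Write $V=(X,w)$. Assumptions 1 and 2 give $E|V_t-V_s|^2\le C|t-s|$.

The expected total variation of $D$ is at most $A$, so Doob's inequality gives $E\sup_t|X_t|\le C$. Hence the $\mathcal F_1$-measurable event $\Omega_H=\{\sup_t|X_t|\le H\}$ has probability at least $1-C/H$. To prove an upper bound of order $R$, it thus suffices to show, for every $H\ge A$, that
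$$
E\big[|\widehat\sigma^2-\sigma_\tau^2|\,1_{\Omega_H}\big]\le C_HR. \tag{4}
$$

For the statistic $\mathsf C_b$, define the seminorm
$$
\|y\|_*=\frac1m\sum_{j=0}^{m-1}\big(|g_{j,1}(y)|+|g_{j,2}(y)|\big).
$$
It vanishes on constants. It involves only the indices $i\le3mb$, for which $s_i-\tau\le C\sqrt\delta$. Each of the following conditions on these indices implies $E\|y\|_*\le C\eta$:

- **(N1)** $E|y_i-y_{i'}|\le\eta|s_i-s_{i'}|^{1/2}$.
- **(N2)** Given $\mathcal F_1$, the $y_i$ are independent and centred, and $Ey_i^2\le\eta^2b\delta$.
- **(N3)** $E|y_i|\le\eta\sqrt\delta$.

For (N1), write a difference of block means as an average of increments over time $q\delta$. For (N2), compute the variance. For (N3), use the triangle inequality.

For the lower bounds, write $d=d_n$, fix an integer $J\ge1$, and put $\ell_j=\lceil(d+1)^{j/J}\rceil$ for $0\le j\le J$. With i.i.d. standard normal variables $\xi_i^{(j)}$, define
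$$
(\Pi_ju)_i=\frac1{\ell_j}\sum_{l=0}^{\ell_j-1}u_{i-l},\qquad
G_i=\frac1{\sqrt{J+1}}\sum_{j=0}^J\sqrt{\ell_j}\,\big(\Pi_j\xi^{(j)}\big)_i .
$$
Independently, let $I_i=\max_{i-d\le l\le i}\zeta_l$, where the $\zeta_l$ are i.i.d. Bernoulli variables. Their parameter is chosen so that $P(I_i=1)$ equals a prescribed $\pi\in(0,1]$. The sequence $(I_i,G_i)$ is strictly stationary and $d$-dependent, and $G_i\sim\mathcal N(0,1)$.

We use three standard inequalities.

- **Burkholder–Rosenthal.** A martingale starting at zero, with predictable variation at most $C\delta$ and jumps at most $C\sqrt\delta$, has $L^q$ norm at most $C_q\sqrt\delta$ for every $q<\infty$.
- **Von Bahr and Esseen (1965).** Independent centred variables satisfy $E|\sum x_i|^p\le2\sum E|x_i|^p$ for $1\le p\le2$.
- **Föllmer's entropy bound** (see Lehec, 2013). Let $\mathbf B$ be a Brownian motion and $\mathbf v$ progressively measurable. The Kullback–Leibler divergence of the law of $\mathbf B+\int_0^\cdot\mathbf v_s\,ds$ from Wiener measure is at most $\frac12E\int_0^1|\mathbf v_s|^2ds$.

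### A.2. Auxiliary lemmas

**Lemma 1.** *Let Assumption 1 hold and $\delta\to0$. Suppose that, given $\mathcal F_1$, the variables $e_i$ are i.i.d. with an $\mathcal F_\tau$-measurable law of variance at most $C_0b\delta$. Let $u_0$ be small enough in terms of $A,K,C_0$. Then there is a variable $\Xi$ with $E\Xi\le C\delta^{1/4}$ such that every random sequence $y$ satisfies*
$$
|\mathsf C_b(y)-\sigma_\tau^2|\le C\big\|(y_i-X_{s_i}-e_i)_i\big\|_*+\Xi .
$$

**Proof.** Put
$$
X_t^\circ=\sigma_\tau(B_t-B_\tau)+\sum_k\gamma_\tau^{(k)}\big(L_t^{(k)}-L_\tau^{(k)}\big),\qquad y_i^\circ=X^\circ_{s_i}+e_i .
$$
For $\tau\le s\le t\le\tau+C\sqrt\delta$, the Itô isometry bounds the $L^1$ norm of the increment of $X-X^\circ$ by
$$
C\delta^{1/4}\sqrt{t-s}+A(t-s)\le C\delta^{1/4}\sqrt{t-s}.
$$
By (N1), $E\|X-X^\circ\|_*\le C\delta^{1/4}$.

Given $\mathcal F_\tau$, the variables $g_{j,q}(y^\circ)$ are i.i.d. in $j$, centred, and of variance at most some $C_1=C_1(A,K,C_0)$. Let $\varphi_q$ be their conditional characteristic function. Then $|\varphi_q(u)|\ge1/2$ for $0<u\le u_0\le C_1^{-1/2}$.

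Decompose
$$
\bar X^\circ_{1+q}-\bar X^\circ_1=\big(X^\circ_{s_b}-\bar X^\circ_1\big)+\big(X^\circ_{s_{qb}}-X^\circ_{s_b}\big)+\big(\bar X^\circ_{1+q}-X^\circ_{s_{qb}}\big).
$$
These three terms and $\bar e_{1+q}-\bar e_1$ are conditionally independent. Only the middle term has a law that depends on $q$. It is zero for $q=1$, and an increment over time $\delta$ for $q=2$. By (2), for each fixed $u\in(0,u_0]$,
$$
\frac2{u^2}\log\frac{|\varphi_1(u)|}{|\varphi_2(u)|}
=\sigma_\tau^2+\sum_k2a_k|\gamma_\tau^{(k)}|^{\beta_k}\delta^{1-\beta_k/2}u^{\beta_k-2}+O(\delta^{1/4}).
$$
At $u=2^{-l}u_0$, the sum has the form $\sum_kx_kz_k^l$ with $z_k=2^{2-\beta_k}$.

The empirical characteristic function computed from $y^\circ$ differs from $\varphi_q(u)$ by at most $m^{-1/2}\le\delta^{1/4}$ in $L^1$. Replacing $y^\circ$ by $y$ changes it by at most $u\|y-y^\circ\|_*$. The function $x\mapsto\log(x\vee\frac12)$ is Lipschitz. Therefore the value $\mathcal E$ of (3) at $(\sigma_\tau^2,x,z)$ satisfies the bound claimed in the lemma.

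Let $(c',x',z')$ be the point selected in (3). Then
$$
\Big|c'-\sigma_\tau^2+\sum_kx_k'(z_k')^l-\sum_kx_kz_k^l\Big|\le2\mathcal E+\delta,\qquad 0\le l\le2K .
$$
As in Prony's method, combine these inequalities using the coefficients of the polynomial $\prod_k(z-z_k)(z-z_k')$. Both exponential sums cancel. The absolute coefficients sum to at most $3^{2K}$, and the value of the polynomial at 1 is at least $(2^{2-\bar\beta}-1)^{2K}$. Hence $|c'-\sigma_\tau^2|\le C(\mathcal E+\delta)$. ∎

**Lemma 2.** *Let $Z$ be a real Itô semimartingale whose characteristics, with all jumps compensated, satisfy $|\alpha_t^Z|+c_t^Z+\int|z|^r\nu_t^Z(dz)\le C_0$. Let $y_i=Z_{s_i}+e_i$. Suppose that, given $\mathcal F_1$, the $e_i$ are independent and centred, with $|e_i|\le C_0v$ and variance at most $C_0v$. If $v\ge1$, $v\Delta\le h^2$ and $h\to0$, then*
$$
E\Big|\mathsf Q_v(y)-\frac1h\int_\tau^{\tau+h}c_t^Z\,dt\Big|\le C\Big(\frac{(v\Delta)^{1/4}}{\sqrt h}+\sqrt h\Big).
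$$

**Proof.** We have $v/b\le\delta\le2\sqrt{v\Delta}\le2h$. Put $m'=\lceil h/\delta\rceil\le3h/\delta$ and $\Gamma(x,x')=x^2+2xx'$. Then $\bar Z_{j+1}-\bar Z_j=\int\Lambda_j\,dZ$, where
$$
\Lambda_j(t)=b^{-1}\#\{i:(j-1)b<i\le jb,\ s_i<t\le s_i+\delta\}.
$$
These functions sum to at most one, and to exactly one for $t>s_b$. Also $\Lambda_j\Lambda_{j'}=0$ for $|j-j'|\ge2$. Thus $\Lambda=\sum_{j\le m'}\Gamma(\Lambda_j,\Lambda_{j+1})$ lies in $[0,1]$, equals one on $(s_b,s_{m'b}]$, and vanishes outside $(s_0,s_{(m'+1)b}]$. Consequently
$$
\int\big|\Lambda-1_{[\tau,\tau+h]}\big|\,dt\le C\delta. \tag{5}
$$

Write $Z=Z_0+Z^{(1)}+Z^{(2)}+Z^{(3)}$. Here $Z^{(1)}$ is the continuous martingale part plus the compensated jumps of size at most $\sqrt\delta$, and $Z^{(3)}$ is the sum of the larger jumps. The remainder $Z^{(2)}$ has a derivative bounded by $C\delta^{(1-r)/2}$. Put
$$
x_j=\int\Lambda_j\,dZ^{(1)},\qquad g_j^0=x_j+\bar e_{j+1}-\bar e_j,\qquad g_j^1=g_j^0+\int\Lambda_j\,dZ^{(2)} .
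$$
By the Burkholder–Rosenthal inequality, $x_j,\bar e_j,g_j^0,g_j^1$ are $O(\sqrt\delta)$ in every $L^q$.

We have $(\widetilde g_j,\widetilde g_{j+1})=(g_j^1,g_{j+1}^1)$ unless $Z^{(3)}$ jumps in $(s_{(j-1)b},s_{(j+2)b}]$ or $|g_j^1|\vee|g_{j+1}^1|>\theta$. The first event has probability at most $C\delta^{1-r/2}$. The second has probability smaller than any power of $\delta$, because $(1+2r)/8<1/2$. Moreover, $|g_j^1-g_j^0|\le C\delta^{(3-r)/2}$. It follows that
$$
E\big|\Gamma(\widetilde g_j,\widetilde g_{j+1})-\Gamma(g_j^0,g_{j+1}^0)\big|\le C\theta^2\delta^{1-r/2}+C\delta^{2-r/2}\le C\delta^{5/4}. \tag{6}
$$

Given $\mathcal F_1$, the variables $\Gamma(g_j^0,g_{j+1}^0)-\Gamma(x_j,x_{j+1})$ are 2-dependent. Their conditional means are
$$
\operatorname{Var}(\bar e_j\mid\mathcal F_1)-\operatorname{Var}(\bar e_{j+1}\mid\mathcal F_1),
$$
which telescope to $O(\delta)$. Their sum over $j\le m'$ is therefore $O(\delta\sqrt{m'})$ in $L^2$.

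Next, the variables
$$
\Gamma(x_j,x_{j+1})-\int\Gamma(\Lambda_j,\Lambda_{j+1})\,d\langle Z^{(1)}\rangle
$$
are $\mathcal F_{s_{(j+2)b}}$-measurable and centred given $\mathcal F_{s_{(j-1)b}}$. They are orthogonal at lags of three or more, so their sum is also $O(\delta\sqrt{m'})$ in $L^2$.

Finally, $d\langle Z^{(1)}\rangle_t=(c_t^Z+O(\delta^{1-r/2}))\,dt$. Together with (5) and (6), this bounds the error by $C(\sqrt{\delta/h}+\delta^{1/4})$. The inequality $\delta^{1/4}\le\sqrt{\delta/h}+\sqrt h$ completes the proof. ∎

**Lemma 3.** *Let Assumption 2 hold with $p\le2$. For $M\ge1$, put $\Psi_M(x,w)=E\psi_M(x+w\chi_0)$. On $[-H,H]\times[1/A,A]$, the function $\Psi_M(x,w)-x$ is $C^2$, with first and second derivatives bounded by $C_HM^{1-p}$. On the same rectangle,*
$$
E\big(\psi_M(x+w\chi_0)-\psi_M(x'+w'\chi_0)\big)^2\le C_HM^{2-p}\,|(x,w)-(x',w')|^2. \tag{7}
$$

**Proof.** Put $y=x+w\chi_0$. Then $E|y|^p\le C_H$ and $|\chi_0|\le C_H(1+|y|)$. We may differentiate under the expectation, because $\psi_M'$ has compact support and $w\ge1/A$.

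Since $E\chi_0=0$, the gradient of $\Psi_M-x$ is $E[(\psi_M'(y)-1)(1,\chi_0)]$. Its norm is at most $C_HE[|y|;|y|>M]\le C_HM^{1-p}$. The second derivatives are bounded by
$$
CM^{-1}E\big[1+\chi_0^2;\ M\le|y|\le2M\big]\le C_HM^{1-p}.
$$
Finally, $E[\psi_M'(y)^2(1+\chi_0^2)]\le C_HM^{2-p}$. Integration along the segment between the two points and Jensen's inequality give (7). ∎

**Lemma 4.** *Let $\mathbf B$ be a Brownian motion and $\mathbf B'=\mathbf B+\int_0^\cdot\mathbf v_s\,ds$, with $\mathbf v$ progressively measurable. Let $u$ be a process with $u_0=0$ and $E(u_t-u_s)^2\le\eta^2|t-s|$. Suppose that $(\mathbf B,\mathbf v,u)$ is independent of $(I,G)$ and that $d\le n$. The Kullback–Leibler divergence of the law of*
$$
\big(\mathbf B',\ (I_i,\ I_i(G_i+u_{t_i}))_{0\le i\le n}\big)
$$
*from the law of $\big(\mathbf B,(I_i,I_iG_i)_{0\le i\le n}\big)$ is at most*
$$
\frac12E\int_0^1|\mathbf v_s|^2ds+C_J\,\pi\Big(\frac1{n\Delta}\sum_{i=0}^nEu_{t_i}^2+\eta^2n^{1/J}\Big).
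$$

**Proof.** First let $u=(u_i)_{i\le n}$ be deterministic, with $u_i=0$ for $i<0$. The operators $\Pi_j$ are commuting contractions of $\ell^2(\{i\le n\})$, and $\Pi_0$ is the identity. Define
$$
u^{(j)}=\Pi_0\cdots\Pi_{j-1}(u-\Pi_{j+1}u)\quad(j<J),\qquad u^{(J)}=\Pi_0\cdots\Pi_{J-1}u .
$$
Telescoping gives $u=\sum_j\Pi_ju^{(j)}$. So adding $u$ to $G$ is achieved by adding $\sqrt{(J+1)/\ell_j}\,u^{(j)}$ to $\xi^{(j)}$ for every $j$.

Given $I$, the coordinate $\xi_l^{(j)}$ needs shifting only if $I_i=1$ for some $i\in[l,l+d]$. This event equals $\{I_l=1\}\cup\{I_{l+d}=1\}$ and has probability at most $2\pi$. The divergence of a shifted standard Gaussian vector is half the squared norm of the shift. By data processing, the divergence of $(I,I(G+u))$ from $(I,IG)$ is at most
$$
(J+1)\,\pi\Big(\frac{\|u\|^2}{d+1}+\sum_{j<J}\frac{\|u-\Pi_{j+1}u\|^2}{\ell_j}\Big). \tag{8}
$$

Now take $u_i=u_{t_i}$ random. Jensen's inequality gives $E\|u-\Pi_{j+1}u\|^2\le2\eta^2\ell_{j+1}$, and $\ell_{j+1}/\ell_j\le Cn^{1/J}$.

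Apply the chain rule for the divergence. Föllmer's bound handles the first component. Given $\mathbf B'$, the law of the second component is a mixture over $u$. By convexity, its average conditional divergence is at most the expectation of (8). ∎

### A.3. Proof of main theorems

**Proof of Theorem 1.** It suffices to find models $P_0,P_1$ in the class and a number $s$ such that:

- the laws of the data are within total variation distance $1/4$;
- $P_0(\sigma_\tau^2\le s)=1$ and $P_1(\sigma_\tau^2\ge s+2R)\ge3/4$, with $R$ of the required order.

Indeed, for any estimator, the two probabilities of an error of at least $R$ then sum to at least
$$
P_0(\widehat\sigma^2\ge s+R)+P_1(\widehat\sigma^2<s+R)-\tfrac14\ge\tfrac12 .
$$
In all examples $L^{(k)}=0$, and the filtration is generated by Brownian motions independent of $(I,G)$.

The first three steps share one construction. Take a small constant $c_0\in(0,1]$, a sequence $\mu\to0$, and $1\le\lambda\le n$. For a Brownian motion $Z$, define
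$$
\omega_t=c_0\Big(1-\frac{|t-\tau|}{\mu^2}\Big)_+,\qquad U_t=\int_0^te^{-\lambda(t-s)}\omega_s\,dZ_s .
$$
Then $\mu^2(\omega_t-\omega_s)^2\le|t-s|$, and
$$
\int_0^t\omega_s\,dZ_s=U_t+\lambda\int_0^tU_s\,ds. \tag{9}
$$
The Itô isometry gives
$$
E\int_0^1U_t^2\,dt+\frac1n\sum_iEU_{t_i}^2\le\frac{Cc_0^2\mu^2}{\lambda},\qquad E(U_t-U_s)^2\le2|t-s|. \tag{10}
$$
Integration by parts gives $\sup_t|U_t|\le2\sup_t|\int_0^t\omega\,dZ|$. Hence $E\sup_tU_t^2\le C\mu^2$.

Since $\Delta\le2n^{-\epsilon}$, we can fix $J$ so large that each term containing $n^{1/J}$ below tends to zero. We then choose $c_0$ small and apply Pinsker's inequality.

*Step 1: the bound $\Delta^{1/8}$ in all three classes.* Take $w=1$, $\chi=G$, $\pi=1$, $\mu=\Delta^{1/8}$ and $\lambda=\Delta^{-1/2}$. Let $X=Z$ under $P_0$ and $X=\int(1+\mu\omega)\,dZ$ under $P_1$. Both models satisfy Assumptions 1–4, and their values of $\sigma_\tau^2$ differ by at least $2c_0\mu$.

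By (9), the data under $P_1$ are $Z'_{t_i}+(G_i+\mu U_{t_i})$, where $Z'=Z+\mu\lambda\int_0^\cdot U_s\,ds$. Lemma 4 and (10) bound the divergence by
$$
Cc_0^2\Big(\mu^4\lambda+\frac{\mu^4}{\lambda\Delta}\Big)+C\mu^2n^{1/J}\le Cc_0^2+o(1).
$$
This settles the theorem for $p\ge2$. From now on $p<2$.

*Step 2: the class $\mathcal P_1$.* Put
$$
\pi=\mu^{p/(p-1)},\qquad \chi_i=\mu\big(\pi^{-1}I_ie^{G_i-1/2}-1\big). \tag{11}
$$
Then $E\chi_i=0$ and $E|\chi_i|^p\le2(e\mu^p\pi^{1-p}+\mu^p)\le8$. The observations are
$$
Y_{t_i}=(X-\mu w)_{t_i}+\mu\pi^{-1}I_i\exp\big(G_i+\log w_{t_i}-\tfrac12\big). \tag{12}
$$

Take $\mu=\Delta^{(p-1)/(7p-6)}$ and $\lambda=\mu^{-4}\le n$. Let $U^*$ be $U$ clipped to $[-1/2,1/2]$, and set
$$
P_0:\quad X=\mu+Z,\quad w=1;\qquad\qquad
P_1:\quad X=\mu+\int(1+\mu\omega)\,dZ,\quad w=1+U^* .
$$
By (10), both models lie in $\mathcal P_1$. Their values of $\sigma_\tau^2$ differ by at least $2c_0\mu$.

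Under $P_0$ we have $X-\mu w=Z$. Under $P_1$, outside an event of probability $O(\mu^2)$, we have $U^*=U$ and therefore
$$
X-\mu w=Z+\mu\lambda\int_0^\cdot U_s\,ds .
$$
Apart from that event, (12) expresses the two samples as the same function of the two vectors in Lemma 4, with $\mathbf v=\mu\lambda U$ and $u=\log(1+U^*)$. This $u$ is a 2-Lipschitz function of $U$ that vanishes at zero. The divergence in Lemma 4 is thus at most
$$
Cc_0^2\Big(\mu^4\lambda+\frac{\pi\mu^2}{\lambda\Delta}\Big)+C\pi n^{1/J}\le Cc_0^2+o(1),
$$
because $\pi\mu^6=\mu^{(7p-6)/(p-1)}=\Delta$.

*Step 3: the class $\mathcal P_2$.* Keep the noise (11), now with $\mu=\Delta^{(p-1)/(5p-4)}$ and $\lambda=\mu^{-2}\le n$. Let $W$ be a Brownian motion independent of $Z$, and let $\phi=2+\tanh$. Under $P_j$, for $j=0,1$, put
$$
\Theta=W+j\int\omega\,dZ,\qquad w=\phi(\Theta),\qquad X=Z+\mu w .
$$
By Itô's formula, $(X,w)$ is continuous with bounded coefficients, and
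$$
\sigma_t^2=\big(1+j\mu\omega_t\phi'(\Theta_t)\big)^2+\mu^2\phi'(\Theta_t)^2 .
$$
Lévy's theorem provides the Brownian motion $B$ of Assumption 1. The process $\sigma$ is a Lipschitz function of $(\mu\omega,\Theta)$, so both models lie in $\mathcal P_2$.

Under $P_0$, $\sigma_\tau^2\le1+\mu^2$. Under $P_1$, $\sigma_\tau^2\ge1+2c_0\phi'(3)\mu$ on the event $\{|\Theta_\tau|\le3\}$, which has probability at least $3/4$. The separation is therefore of order $\mu$.

Under $P_1$, (9) gives $\Theta=W'+U$, where $W'=W+\lambda\int_0^\cdot U_s\,ds$. Hence
$$
\log w=\log\phi(W')+u,\qquad u=\log\phi(W'+U)-\log\phi(W').
$$
The function $\log\phi$ is 1-Lipschitz and $W'=\Theta-U$. So $|u|\le|U|$ and $E(u_t-u_s)^2\le C|t-s|$.

In both models $X-\mu w=Z$. By (12), Lemma 4 applies with $\mathbf B=(Z,W)$ and $\mathbf B'=(Z,W')$. It bounds the divergence by
$$
Cc_0^2\Big(\mu^2\lambda+\frac{\pi\mu^2}{\lambda\Delta}\Big)+C\pi n^{1/J}\le Cc_0^2+o(1),
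$$
because $\pi\mu^4=\mu^{(5p-4)/(p-1)}=\Delta$.

*Step 4: the class $\mathcal P_3$.* We adapt the rare-outlier argument for estimating a mean (Devroye et al., 2016). Take $\pi=\Delta/12$, $\mu=\pi^{1-1/p}$ and $w=\phi(Z)$, and set
$$
P_0:\quad X=Z,\quad \chi_i=G_i;\qquad\qquad
P_1:\quad X=Z+\mu w,\quad \chi_i=G_i+\mu(\pi^{-1}I_i-1).
$$
Both noise laws are centred, have bounded $p$th moment, and have a density bounded by $1/2$. Both models lie in $\mathcal P_2\cap\mathcal P_3$.

The two samples coincide unless $I_i=1$ for some $0\le i\le n$. This has probability at most $\pi(\Delta^{-1}+2)\le1/4$. The volatilities at $\tau$ are $1$ and $1+\mu\phi'(Z_\tau)$. On $\{|Z_\tau|\le3\}$ they are separated by order $\mu\asymp\Delta^{(p-1)/p}$.

Steps 1–4 prove the theorem. Taking $\pi=\Delta/(12h_n)$ in Step 4 proves Remark 4. ∎

**Proof of Theorem 2.**

*The class $\mathcal P_1$.* Apply Lemma 1 with $y_i=\psi_M(Y_i')$ and $e_i=\psi_M(X_\tau+w_\tau\chi_i')$. Its variance condition holds with a constant free of $H$, since
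$$
\operatorname{Var}(e_i\mid\mathcal F_1)\le E\big(A|\chi_0|\wedge4M\big)^2\le4A^3M^{2-p}\le4A^3b\delta .
$$
Write
$$
y_i-X_{s_i}-e_i=\big(\Psi_M(V_{s_i})-X_{s_i}\big)-\Psi_M(V_\tau)+\widetilde e_i ,
$$
where $\widetilde e_i$ is $y_i-e_i$ centred given $\mathcal F_1$. Multiply by $1_{\Omega_H}$.

By Lemma 3 and (N1), the first term has expected seminorm at most $C_HM^{1-p}$. The second term is constant in $i$. By (7),
$$
E\big[\widetilde e_i^{\,2}1_{\Omega_H}\big]\le C_HM^{2-p}\sqrt\delta\le C_Hb\delta^{3/2},
$$
so (N2) bounds the third by $C_H\delta^{1/4}$. The left side of (4) is therefore at most
$$
C_H\big(M^{1-p}+(M^{2-p}\Delta)^{1/8}\big)\le C_H\Delta^{(p-1)/(7p-6)} .
$$

*The class $\mathcal P_2$.* Stop $V$ when $|X|$ first exceeds $H$, and generate the data from the stopped process. This changes nothing on $\Omega_H$, and it keeps $V$ in $[-H-A,H+A]\times[1/A,A]$.

For a linear combination $f$ of clipping functions, put $F(x,w)=Ef(x+w\chi_0)$ and
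$$
\mathcal V(f)=\frac1h\int_\tau^{\tau+h}\nabla F(V_t)^\top c_t\,\nabla F(V_t)\,dt .
$$
This is a quadratic form in $f$. Polarization gives
$$
\mathcal V(\psi_1)+\sum_{l=1}^{l_*}\frac{\mu_l}4\big(\mathcal V(f_l^+)-\mathcal V(f_l^-)\big)=\mathcal V(\psi_{M_{l_*}}). \tag{13}
$$

By Lemma 3, the functions $F$ associated with $\psi_1$ and $f_l^\pm$ have first and second derivatives bounded by $C_H$, uniformly in $l$. By Itô's formula and Assumption 3, $Z=F(V)$ satisfies the hypothesis of Lemma 2, with $c^Z=\nabla F^\top c\,\nabla F$.

It remains to check the conditions on the errors. The function $\psi_{M_l}-\psi_{M_{l-1}}$ is bounded by $3M_l$ and vanishes on $[-M_{l-1},M_{l-1}]$. Hence
$$
|f_l^\pm|\le CM_l/\mu_l=Cv_l,\qquad
E\big[f_l^\pm(Y_i')^2\mid\mathcal F_1\big]\le C_H\mu_l^{-2}M_l^{2-p}=C_Hv_l .
$$
So Lemma 2 applies at every level, with $e_i=f(Y_i')-F(V_{s_i})$. Since $\sum_l\mu_l\le C$, (13) yields
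$$
E\big|\widehat\sigma_2^2-\mathcal V(\psi_{M_{l_*}})\big|\le C_H\big(\sqrt h+\Sigma\big),\qquad
\Sigma=\frac{\Delta^{1/4}}{\sqrt h}\sum_{l=0}^{l_*}M_l^{1-3p/4}.
$$

By (2), the $L^{(k)}$ have no Gaussian part, so the first diagonal entry of $c_t$ is $\sigma_t^2$ on $\Omega_H$. Lemma 3 and the regularity of $\sigma$ then give
$$
E\big[|\mathcal V(\psi_{M_{l_*}})-\sigma_\tau^2|\,1_{\Omega_H}\big]\le C_H\big(\mu_{l_*}+\sqrt h\big).
$$
Because $v_{l_*}\Delta\asymp h^2$, the last term of $\Sigma$ has order $\mu_{l_*}$. Since $\sqrt h=R_2$, it suffices to show $\Sigma\le CR_2$.

- For $p>4/3$, the series converges, and $\Sigma\le C\Delta^{1/4}/R_2=CR_2$.
- For $p=4/3$, we have $\Sigma\le C\Delta^{1/4}\log(1/\Delta)/R_2=CR_2$.
- For $p<4/3$, the last term dominates, and $\Sigma\le C\mu_{l_*}\le C(\Delta/R_2^4)^{(p-1)/p}=CR_2$.

*The class $\mathcal P_3$.* Let $T_j^\chi,S_j^\chi,O_j^\chi$ be the statistics $T_j,S_j,O_j$ computed from the $\chi_i'$. Write $X_j,w_j$ for the values at time $s_{4j}$. Order statistics are location and scale equivariant, and 1-Lipschitz for the maximum norm. Therefore, up to remainders of $L^1$ norm at most $C\sqrt\Delta$,
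$$
T_j=X_j+w_jT_j^\chi,\qquad S_j=w_jS_j^\chi,\qquad O_j=X_j+w_jO_j^\chi. \tag{14}
$$

For either middle order statistic of four numbers, at least two of the four are as large in modulus. Its square is thus at most $\sum_{i<i'}|\chi_i'\chi_{i'}'|$, the sum running over the group. This sum has expectation $6(E|\chi_0|)^2\le6A^2$. So $T^\chi$ and $S^\chi$ have bounded second moments.

Let $x$ be a median of $\chi_0$. By Assumption 4, one of the events $\{\chi_0>x+1/A\}$ and $\{\chi_0<x-1/A\}$ has probability at least $1/(2A)$. Require two variables of a group to satisfy this event, and the other two to lie weakly on the opposite side of $x$. This shows $ES^\chi\ge1/(16A^3)$.

Hence $\kappa=ET^\chi/ES^\chi$ is bounded. The variables $\varepsilon_j=T_j^\chi-\kappa S_j^\chi$ are i.i.d. and centred, with variance bounded in terms of $A$.

By (14), when $\sum S_j>0$,
$$
(\widehat\kappa-\kappa)\,\frac1N\sum_jS_j=\frac1N\sum_jw_j\varepsilon_j-\frac1N\sum_jw_jO_j^\chi+O_{L^1}(\sqrt\Delta).
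$$
Conditioning on $\mathcal F_1$ shows that the first average is $O(\Delta^{1/2})$ in $L^2$. By the von Bahr–Esseen inequality, the second is $O(\Delta^{1-1/p})$ in $L^p$. Also
$$
\frac1N\sum_jS_j\ge\frac1{16A^4}-O_{L^1}(\sqrt\Delta).
$$
Thus $\widehat\kappa-\kappa=O_P(\Delta^{1-1/p})$, uniformly over $\mathcal P_3$.

Now apply Lemma 1 with spacing $4\Delta$, so that $\delta\asymp\sqrt\Delta$ and $b\delta\ge1$, and with $e_j=w_\tau\varepsilon_j$. By (14),
$$
T_j-\widehat\kappa S_j-X_j-e_j=(\kappa-\widehat\kappa)S_j+(w_j-w_\tau)\varepsilon_j+O_{L^1}(\sqrt\Delta).
$$
By (N2) and (N3), the last two terms have expected seminorm $O(\Delta^{1/8})$. For the first, write
$$
S_j=w_jES^\chi+w_j(S_j^\chi-ES^\chi)+O_{L^1}(\sqrt\Delta).
$$
Conditions (N1), (N2) and (N3), applied to these terms in turn, give $E\|S\|_*\le C$. Consequently
$$
\widehat\sigma_3^2-\sigma_\tau^2=O_P\big(\Delta^{1/8}+\Delta^{1-1/p}\big)
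$$
uniformly over $\mathcal P_3$. This proves the theorem.

Remark 3 follows from the same application of Lemma 1. For symmetric noise, $\varepsilon_j=T_j^\chi+S_j^\chi/2$ is centred and nothing needs to be estimated. For constant $w$, take $e_j=wT_j^\chi$, which Lemma 1 does not require to be centred. ∎

## References

Boniece, B.C., Figueroa-López, J.E., Zhou, T., 2025. Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44.

Fan, J., Kim, D., 2018. Robust high-dimensional volatility matrix estimation for high-frequency factor model. *Journal of the American Statistical Association* 113.

Figueroa-López, J.E., Wu, B., 2024. Kernel estimation of spot volatility with microstructure noise using pre-averaging. *Econometric Theory* 40. arXiv:2004.01865.

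Giles, M.B., 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119.

Jacod, J., Li, Y., Zheng, X., 2017. Statistical properties of microstructure noise. *Econometrica* 85.

Jacod, J., Reiß, M., 2014. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42.

Jacod, J., Todorov, V., 2014. Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics* 42.

Jacod, J., Todorov, V., 2018. Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. *Annals of Applied Probability* 28.

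Lehec, J., 2013. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49.

Li, Y., Mykland, P.A., 2007. Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* 13.

Li, Z.M., Linton, O., 2021. Robust estimation of integrated and spot volatility. Cambridge Working Papers in Economics.

Liu, Q., Liu, Z., 2022. Estimating spot volatility under infinite variation jumps with dependent market microstructure noise. arXiv:2205.15738.

Munk, A., Schmidt-Hieber, J., 2010. Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

Mykland, P.A., Zhang, L., 2016. Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. *Journal of Econometrics* 194.

Shin, M., Kim, D., Fan, J., 2023. Adaptive robust large volatility matrix estimation based on high-frequency financial data. *Journal of Econometrics* 237. arXiv:2102.12752.

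von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Zhang, L., Mykland, P.A., Aït-Sahalia, Y., 2005. A tale of two time scales: determining integrated volatility with noisy high-frequency data. *Journal of the American Statistical Association* 100.

Zhou, B., 1996. High-frequency data and volatility in foreign-exchange rates. *Journal of Business & Economic Statistics* 14.
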